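# THE PRICE OF ASYNCHRONY IN SHRINKING-BALL VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast the asynchronous value iteration algorithm of Yang et al. (2020) can converge when it starts from zero, uses exact backups and a locally averaging interpolator, and samples states uniformly from $[0,1]^d$. Suppose there are $m\ge2$ actions, the discount factor is $\beta=1-1/H$, and the optimal value function is $L$-Lipschitz and bounded by $LH$. Once $t$ exceeds a polynomial in $mH$, the best worst-case uniform error after $t$ steps has order
$$LH\big((H\ln m+\ln t)/t\big)^{1/d}.$$
Explicit radii attain this order. The lower bound covers all learning rates and all radii that stay below $m^{-1/d}/12$ from time $\sqrt t$ on. For finite state spaces, we find the exact worst-case expected error at a state after a Poisson number of steps. When $\beta\ge0.19$, uniformly random updates are slower than synchronous sweeps by an explicit worst-case factor that depends only on $m$. For two actions the factor is $2.678\ldots$.

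## 1 INTRODUCTION

Value iteration (VI) for a discounted Markov decision process (MDP) remains convergent when states are updated one at a time in an irregular order (Bertsekas 1982; Tsitsiklis 1994). Online algorithms depend on this fact, because a simulation decides which state comes next. The usual way to quantify it is to wait until every state has been updated and then claim one contraction (e.g., Even-Dar and Mansour 2003; Tian et al. 2022). With $n$ uniformly sampled states, this charges about $n\ln n$ updates for each contraction. On a continuous state space, the charge grows as the resolution is refined.

For continuous-state MDPs, Yang et al. (2020) propose adaptive asynchronous value iteration (AAVI). Following the shrinking ball method of Baumert and Smith (2002), each new Bellman backup revises the estimates stored at nearby states. Their convergence theorem allows radii of order $t^{-\gamma}$ with $\gamma<1/(2d)$ and gives no rate. Hu et al. (2024) develop a Q-learning counterpart. Rates are known for synchronous multigrid VI (Chow and Tsitsiklis 1991) and, through covering times, for nearest-neighbor Q-learning with noisy backups (Shah and Xie 2018). Lower bounds for synchronous iterations are given by Goyal and Grand-Clément (2023) and Lee and Ryu (2023). These results do not identify the loss caused by the random order itself.

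In this paper, we show that the recurring cost of a random order is governed by the number of actions. The number of states contributes only an additive term. Write $H=1/(1-\beta)$, and let $m\ge2$ bound the number of actions.

For Lipschitz value functions, locally averaging interpolators, and sampling densities bounded above and below, we prove that AAVI attains the uniform error $O(LH((H\ln m+\ln t)/t)^{1/d})$. Two examples show that both terms are needed under uniform sampling, once $t$ exceeds a polynomial in $mH$. The term $H\ln m$ is needed for AAVI with such interpolators and its prescribed zero start, under a mild condition on the radii. The term $\ln t$ is needed for every algorithm that observes rewards only at the sampled states.

On a finite state space, AAVI reduces to classical asynchronous VI, and we obtain exact answers. After any Poisson number of uniform updates, the worst expected error at a state is approached on deterministic $m$-ary trees. If $\beta\ge0.19$, then
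$$\frac{\tau_m\,n\ln(1/\varepsilon)}{\ln(1/\beta)}+2n\ln\frac n\delta$$
updates reduce the uniform error by the factor $\varepsilon$ with probability at least $1-\delta$. Here $\tau_m>1$ solves $m\tau e^{1-\tau}=1$, and it cannot be replaced by a smaller constant.

The closest earlier arguments concern synchronization delays in parallel systems. Baccelli and Konstantopoulos (1992) bound such delays by branching processes; see also Chang and Nelson (1995). Their bounds depend on the number of predecessors of a node, which for an MDP can be the whole state space. Our observation is that convexity removes the branching due to transitions and leaves only the branching due to actions. High moments have been used for sup-norm contractions by Chen et al. (2020), with an order logarithmic in the dimension. The constant $1/\tau_2=0.373\ldots$ is known as the fill-up constant of random binary search trees (see Devroye 1987).

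Section 2 fixes the setting, and Section 3 describes the algorithm and proves the upper bound. Section 4 constructs the worst-case examples and treats finite state spaces. Section 5 concludes.

## 2 PROBLEM SETTING

Consider an MDP with state space $S$, at most $m\ge2$ actions, transition kernel $P(du|s,a)$, bounded reward $R$, and discount factor $\beta\in(0,1)$. Until Section 4.2, $S=[0,1]^d$. Put $H=1/(1-\beta)$, so that $1+\beta H=H$. Define
$$P_aV(s)=\int V(u)P(du|s,a),\qquad TV(s)=\max_a\,[R(s,a)+\beta P_aV(s)].$$
The optimal value function $V^*$ is the bounded fixed point of $T$. We write $\|\cdot\|$ for the supremum norm, $B(x,r)$ for an open Euclidean ball, and $v_d$ for the volume of the unit ball.

We call an MDP *regular* if it satisfies the two model assumptions of Yang et al. (2020):

- The reward is bounded by $R_{\max}$ and is $K_R$-Lipschitz in the state.
- The kernel has a positive continuous density with $|p(u|s,a)-p(u|s',a)|\le K_p(u)|s-s'|$ for some integrable $K_p$.

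Our upper bound does not need regularity. Both continuous-state examples are regular.

## 3 ALGORITHM DESCRIPTION AND RATE ANALYSIS

### 3.1 Algorithm Description

**Algorithm 1** (AAVI; Yang et al. 2020). Set $V_0\equiv0$. For $t=0,1,\ldots$:

1. Observe $s_t$, compute the backup $Y_t=TV_t(s_t)$, and store $\tilde V_t(s_t)=Y_t$.
2. For each $l<t$ with $|s_l-s_t|<r_t$, set
$$\tilde V_t(s_l)=(1-\alpha_t(s_l))\tilde V_{t-1}(s_l)+\alpha_t(s_l)Y_t.$$
Leave the other stored values unchanged.
3. Construct $V_{t+1}$ from the pairs $(s_l,\tilde V_t(s_l))$, $l\le t$.

We let the newest state enter the interpolation at once, and we allow learning rates in $[0,1]$. As in the original analysis, the expectations in step 1 are exact.

### 3.2 Convergence Rate

Let $h_t=\sup_{x\in S}\min_{l<t}|x-s_l|$ be the fill distance of the sampled states.

**Assumption 1** The function $V^*$ is $L$-Lipschitz and $\|V^*\|\le LH$.

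**Assumption 2** For some $\kappa\in(0,1]$ and every $t\ge1$, the conditional density of $s_t$ given the past lies between $\kappa$ and $1/\kappa$.

**Assumption 3** For some $K\ge1$ and every $t\ge1$, the value $V_t(x)$ is a convex combination of the values stored at states within distance $Kh_t$ of $x$.

A regular MDP satisfies Assumption 1 with $L=\max\{R_{\max},K_R+HR_{\max}\int K_p\}$. By compactness, its trajectory satisfies Assumption 2 under every learning policy. Independent uniform sampling satisfies Assumption 2 whatever the kernel.

Assumption 3 is a local form of the averager condition of Gordon (1995). It holds for nearest-neighbor interpolation and, when $d=1$, for piecewise linear interpolation extended constantly at the ends. It replaces the uniform Lipschitz condition that Yang et al. (2020) impose on the interpolants. Neither condition implies the other.

**Theorem 1** Let Assumptions 1–3 hold, and let all learning rates lie in $[\alpha,1]$ for some $\alpha>0$. There is a constant $C_0=C_0(d,\kappa,K,\alpha)$ such that the radii
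$$r_t=\Big(\frac{C_0(H\ln m+\ln t)}{t}\Big)^{1/d}\quad(t\ge1),\qquad r_0=r_1, \tag{1}$$
give, for every $t\ge2$,
$$\mathsf P\big(\|V_t-V^*\|>22\sqrt d\,LHr_t\big)\le t^{-2}.$$
In particular, with probability one, $\|V_t-V^*\|\le22\sqrt d\,LHr_t$ for all large $t$.

*Proof.* The idea is to bound a moment of order $q$ at each fixed state. The maximum over actions costs a factor $m$, which the discount $\beta^q$ absorbs once $q$ is a large multiple of $H\ln m$.

*Step 1: preliminary bounds.* The radii are nonincreasing. Put $e_j=|V_j-V^*|$. For every $x\in S$,
$$|Y_j-V^*(x)|\le L|s_j-x|+\beta\max_aP_ae_j(s_j). \tag{2}$$
For $j\ge1$, each $V_j(x)$ is a convex combination of earlier backups. Induction therefore gives
$$e_j(x)\le\sqrt d\,LH,\qquad |Y_j-V^*(x)|\le\sqrt d\,LH. \tag{3}$$

Fix $t$, put $\Lambda=H\ln m+\ln t$, and take $C_0\ge2$. If $t<C_0\Lambda$, then $r_t>1$ and (3) proves the theorem. Otherwise define
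$$j_0=\lceil\max\{\sqrt t,C_0\Lambda\}\rceil\le t,\qquad b_j=8\sqrt d\,LHr_t\,(t/j)^{2/d}.$$
Since $j_0^2\le4C_0\Lambda t$, we have $b_{j_0}\ge2\sqrt d\,LH$. For $j_0\le j\le t$,
$$\frac{C_0\Lambda}{2j}\le r_j^d\le\frac{C_0\Lambda}{j}\le1,\qquad 2Lr_j+\beta b_j\le\Big(1-\frac1{2H}\Big)b_j. \tag{4}$$

Let $G_k$ be the event that $Kh_i\le r_i/4$ for all $j_0\le i\le k$. It is determined before $s_k$ is drawn. For $j_0\le i\le t$, cover $S$ by $O(i)$ balls of radius $r_i/(8K)$ centered in $S$. Each is missed by $s_1,\ldots,s_{i-1}$ with probability at most $e^{-cC_0\Lambda}$, where $c=c(d,\kappa,K)>0$. Thus $\mathsf P(G_t^c)\le t^{-2}/2$ when $C_0$ is large.

Set
$$\theta=\tfrac12\alpha\kappa v_d4^{-d}C_0\Lambda,\qquad C_2=\frac{2\cdot8^d}{\alpha\kappa^2},\qquad q=C_1\Lambda.$$
Note that $\theta\le j_0$. We choose $C_1\ge1$ large in terms of $d$ and $C_2$, and then $C_0$ large enough that $\theta\ge4q$.

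*Step 2: the weights of past backups.* Let $\bar e_k(x)$ be the supremum of $e_k$ over the states within $r_k/4$ of $x$. We prove by induction that
$$\mathsf E[1_{G_k}\bar e_k(x)^q]\le b_k^q\qquad(x\in S,\ 1\le k\le t). \tag{5}$$
For $k\le j_0$ this follows from (3). Fix $k>j_0$ and $x$, and define
$$N_j=\#\{i:\ j<i<k,\ |s_i-x|<r_i/2\}.$$

Suppose $G_k$ holds and $|x'-x|\le r_k/4$. Every stored state used in $V_k(x')$ is within $r_k/2$ of $x$. Once stored, it is therefore updated at every time $i<k$ with $|s_i-x|<r_i/2$. Consequently $V_k(x')=\sum_{j<k}w_jY_j$, where the weights form a probability vector and
$$\sum_{i\le j}w_i\le(1-\alpha)^{N_j},$$
with $0^0=1$. Also, $w_j>0$ requires $s_j$ to be within $2r_j$ of both $x$ and $x'$.

Put $Z_j=2Lr_j+\beta\max_aP_ae_j(s_j)$. By Jensen's inequality, (2) and (3), on $G_k$ we have
$$\bar e_k(x)^q\le(1-\alpha)^{N_{j_0-1}}\Big(\frac{b_{j_0}}2\Big)^q+\sum_{j=j_0}^{k-1}(1-\alpha)^{N_j}\,1\{|s_j-x|\le2r_j\}\,Z_j^q. \tag{6}$$

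*Step 3: expectations.* For $j_0\le i\le t$, the conditional probability of $|s_i-x|<r_i/2$ is at least $\kappa v_d4^{-d}r_i^d\ge\theta/(\alpha i)$. So for $j\ge j_0-1$, the conditional mean of $(1-\alpha)^{N_j}$ given the history through step $j$ is at most
$$\prod_{i=j+1}^{k-1}e^{-\theta/i}\le\Big(\frac{j+1}k\Big)^\theta. \tag{7}$$

Next, Jensen's inequality gives
$$Z_j^q\le\sum_a\int(2Lr_j+\beta e_j(u))^qP(du|s_j,a).$$
Bound the conditional density of $s_j$ by $1/\kappa$. At each fixed $u$, apply Minkowski's inequality, the induction hypothesis and (4). This yields
$$\mathsf E\big[1_{G_j}1\{|s_j-x|\le2r_j\}Z_j^q\big]\le\frac{v_d(2r_j)^d}{\kappa}\,m\,(2Lr_j+\beta b_j)^q\le C_2\,m\,e^{-q/(2H)}\,\frac\theta j\,b_j^q. \tag{8}$$

For $j_0\le j<k$ we have $b_j^q\le(k/j)^{\theta/2}b_k^q$ and $(1+1/j)^\theta\le e$. Since $G_k\subset G_j$, inserting (7) and (8) into (6) gives
$$\frac{\mathsf E[1_{G_k}\bar e_k(x)^q]}{b_k^q}\le2^{-q}+eC_2\,m\,e^{-q/(2H)}\sum_{j=1}^{k-1}\frac\theta j\Big(\frac jk\Big)^{\theta/2}\le\frac12+2eC_2\,m^{1-C_1/2}.$$
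The right side is at most one for large $C_1$, because $m\ge2$. This proves (5).

Finally, cover $S$ by $O(t)$ balls of radius $r_t/4$. By (5) and Markov's inequality,
$$\mathsf P(G_t,\ \|e_t\|>eb_t)\le O(t)e^{-q}\le t^{-2}/2$$
for large $C_1$. Since $8e<22$, the first assertion follows. The Borel–Cantelli lemma gives the second. □

With the radii (1), step $t$ revises $O(H\ln m+\ln t)$ stored values on average. Under the radius condition of Yang et al. (2020), this number grows faster than $\sqrt t$.

## 4 WORST-CASE EXAMPLES

### 4.1 Continuous-State Examples

In this subsection, $s_0,s_1,\ldots$ are independent and uniform on $S$. Each example has an action $0$ whose next state is uniform, so these samples form the trajectory of the learning policy that always takes action $0$.

**Theorem 2** There are $c,C>0$, depending only on $d$ and $K$, with the following property. For every $L>0$, $m\ge2$, $\beta\in(0,1)$ and $t\ge(mH)^C$, there is a regular MDP with $m$ actions and $K_p\equiv0$, satisfying Assumption 1, on which
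$$\mathsf P\Big(\|V_t-V^*\|\ge cLH\Big(\frac{H\ln m}{t}\Big)^{1/d}\Big)\ge\frac13.$$
This holds for Algorithm 1 under uniform sampling with any learning rates, any interpolator satisfying Assumption 3, and any radii with $r_j\le m^{-1/d}/12$ for $j\ge\sqrt t$. All three may be chosen adaptively.

**Theorem 3** There are $c,C>0$, depending only on $d$, with the following property. Let $L>0$, $\beta\in(0,1)$ and $t\ge(2H)^C$. Let $\hat V$ be any estimator that knows the transition kernel but observes rewards only at $t$ independent uniform states. Then, on some regular two-action MDP satisfying Assumption 1,
$$\mathsf P\Big(\|\hat V-V^*\|\ge cLH\Big(\frac{\ln t}t\Big)^{1/d}\Big)\ge\frac13.$$

The radii (1) meet the condition of Theorem 2 when $t$ exceeds a suitable power of $mH$. The two theorems together therefore match Theorem 1 in $t,H,m$ and $L$. If also $t\ge m^H$, Theorem 3 alone matches it. In that range no interpolator, kriging included, improves the worst-case order under uniform sampling.

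Both proofs use the same ingredients. Divide $S$ into cubes of side $\ell$ with centers $x_i$. For a small radius $\rho$, put
$$B_i=B(x_i,\rho),\qquad p=v_d\rho^d,\qquad b=\frac{L\rho}2,\qquad f_i(s)=\frac L2\,(\rho-|s-x_i|)^+.$$
Thus $f_i$ is a cost of height $b$ that vanishes outside $B_i$. Let $\mu_i$ be the translate by $x_i$ of a fixed law with a continuous density supported in $B(0,\rho/20)$. Then $\int f_i\,d\mu_i\ge0.95b$. With $U$ the uniform law on $S$, define
$$\nu_i=(1-\eta)\mu_i+\eta U,\qquad\eta=\frac1{10t}.$$

Action $0$ has reward $-Hb$ and next-state law $U$. All other rewards will lie in $[-b,0]$. Hence $-Hb\le V^*\le0$, and action $0$ is never needed to attain $V^*$.

*Proof of Theorem 2.* Take $\ell=1/\lceil m^{1/d}\rceil\ge m^{-1/d}/2$, and choose $\rho$ so that $tp=(H\ln m)/8$. For large $C$ we have $\rho\le\ell/6$. At every state, action $a\in\{1,\ldots,m-1\}$ has next-state law $\nu_a$ and reward
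$$R(s)=-\sum_{i=1}^{m-1}f_i(s).$$
This MDP is regular with $K_p\equiv0$.

The number $\bar R=\int R\,d\nu_a$ does not depend on $a$ and lies in $[-b,-0.9b]$. Substitution in the Bellman equation shows that $V^*=R+\beta H\bar R$. Thus Assumption 1 holds, and
$$V^*(x_a)\le-0.9Hb\qquad(1\le a<m). \tag{9}$$

Let $t_0=\lceil\sqrt t\rceil$. Let $G$ be the event that $Kh_{t_0}\le\ell/6$ and none of the first $t_0$ samples lies in $B_1\cup\cdots\cup B_{m-1}$. A covering argument and a union bound give
$$\mathsf P(G^c)\le C'm\,e^{-c'\sqrt t/m}+t_0mp,$$
with $c',C'>0$ depending only on $d$ and $K$. This is at most $0.05$ for large $C$.

On $G$, the first $t_0$ backups are zero. A later backup $Y_i$ can have positive weight in $V_j(x)$, for $x\in B_a$, only if
$$|s_i-x_a|\le r_i+Kh_{t_0}+\rho\le\ell/2.$$
In that case $R(s_i)=0$ unless $s_i\in B_a$.

Divide time into rounds, ending each round as soon as all $m-1$ balls have been hit during it. Let $k(j)$ be the number of rounds completed by $s_0,\ldots,s_{j-1}$, and set $z_j=\max_{a\ge1}\inf_{B_a}V_j$. By induction, $-Hb\le V_j\le0$ for all $j$. It follows that
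$$Y_i\ge R(s_i)+z_i-\eta Hb. \tag{10}$$
We claim that, on $G$,
$$z_j\ge-k(j)b-j\eta Hb. \tag{11}$$

This is true for $j=0$. For $j\ge1$, choose a ball $B_a$ that has not yet been hit in the current round, and consider a nonzero backup $Y_i$ contributing to $V_j$ on $B_a$. If $s_i\notin B_a$, then $R(s_i)=0$ and $k(i)\le k(j)$. If $s_i\in B_a$, then $R(s_i)\ge-b$ and $k(i)\le k(j)-1$. In both cases, (10) and the induction hypothesis give $Y_i\ge-k(j)b-j\eta Hb$. Averaging proves (11).

The round lengths are independent. Each length $\xi$ is a sum of independent geometric variables with parameters $p,2p,\ldots,(m-1)p$, so
$$\mathsf Ee^{-p\xi}=\prod_{i=1}^{m-1}\frac{ip}{e^p-1+ip}\le\prod_{i=1}^{m-1}\frac i{i+1}=\frac1m.$$
With $k_0=\lfloor H/2\rfloor+1$, Markov's inequality gives
$$\mathsf P(k(t)\ge k_0)\le e^{pt}m^{-k_0}\le m^{-3k_0/4}<0.6.$$
Thus, with probability at least $0.35$, (11) yields $V_t(x_a)\ge-0.6Hb$ for some $a$. By (9), the error is then at least $0.3Hb$, which has the stated order. □

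*Proof of Theorem 3.* Take $\ell=1/\lceil t^{1/(4d)}\rceil$, use all $N=\ell^{-d}$ cubes, and choose $\rho$ so that $tp=(\ln N)/2$. For large $C$ we have $4H\rho\le\ell$. Let $\psi:S\to[0,1]$ be $(4/\ell)$-Lipschitz, equal to one within $\ell/4$ of each center, and zero on the boundaries of the cubes.

For $\omega\in\{0,1\}^N$, give action $1$ the reward $-\sum_i\omega_if_i$. From a state $s$ in cube $i$, give it the next-state law $\psi(s)\nu_i+(1-\psi(s))U$. These MDPs are regular and share one kernel. The Bellman equation shows that $V^*$ has Lipschitz constant at most $L/2+4Hb/\ell\le L$, so Assumption 1 holds.

Put $y_i=\int V^*d\mu_i$. Integrating the Bellman equation gives
$$(1-\beta)y_i=-\omega_i\int f_i\,d\mu_i+\beta\eta\Big(\int V^*dU-y_i\Big).$$
Since $\eta H\le0.1$, we have $y_i\ge-0.1Hb$ if $\omega_i=0$, and $y_i\le-0.85Hb$ if $\omega_i=1$. An estimate with uniform error below $0.3Hb$ therefore determines every $\omega_i$.

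The events that the balls $B_i$ contain no sample are pairwise negatively correlated. By Chebyshev's inequality, the probability that no ball is empty is at most
$$\frac1{N(1-p)^t}\le\frac2{\sqrt N}\le\frac13$$
for large $C$. Now draw $\omega$ uniformly. Given the observations, the bit of the first empty ball is uniform. The error is thus at least $0.3Hb$ with probability at least $1/3$, on average over $\omega$. The same bound holds for some fixed $\omega$. □

### 4.2 Finite-State Examples and the Exact Worst Case

Now let $S$ have $n$ states. As Yang et al. (2020) observe, sufficiently small balls give the classical recursion
$$V_{t+1}(s_t)=(1-\alpha_t)V_t(s_t)+\alpha_tTV_t(s_t), \tag{12}$$
with the other values unchanged. We take $V_0=0$ and normalize $\|V^*\|\le1$. Assume that at each step every state has conditional probability at least $\pi>0$ of being sampled. Uniform sampling has $\pi=1/n$.

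Consider a branching process that starts with one individual of generation zero. Each individual lives for an independent exponential time of mean one and is then replaced by $m$ children. Let $J_\sigma$ be the lowest generation alive at time $\sigma$.

**Theorem 4** Fix $\sigma>0$, and run (12) for an independent Poisson number $N$ of steps with mean $\sigma/\pi$.

(i) If $\alpha_t\equiv1$, then for every MDP as above with at most $m$ actions, every state $s$, and every nondecreasing convex $g:\mathbb R\to\mathbb R$,
$$\mathsf E\,g(|V_N(s)-V^*(s)|)\le\mathsf E\,g(\beta^{J_\sigma}).$$

(ii) For every $k\ge1$ there are a deterministic MDP with $m$ actions and $\|V^*\|=1$, and a state $s$, such that uniform sampling with any learning rates in $[0,1]$ gives
$$\mathsf E|V_N(s)-V^*(s)|\ge\mathsf E\beta^{J_\sigma}-\beta^k.$$

Thus, under uniform sampling, the unit learning rate minimizes the worst-case expected error at a state, and that error is exactly $\mathsf E\beta^{J_\sigma}$.

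*Proof.* (i) Perform the steps at the times of a Poisson process of rate $1/\pi$. When $s_t=s$, mark the step with probability $\pi/\mathsf P(s_t=s\mid\text{past})$. The marked visits to the states then form independent Poisson clocks of rate one.

Let $FD=\beta\max_aP_aD$. Start with $D\equiv1$, and replace $D(s)$ by $FD(s)$ whenever the clock at $s$ rings. Since $F$ is monotone, these updates preserve $FD\le D$. Three facts follow:

- The function $D$ decreases in time.
- The bound $|V-V^*|\le D$ is preserved by both marked and unmarked steps.
- Adding a ring can only decrease all later values of $D$.

Write $D_\sigma$ for the function just before time $\sigma$. We show by induction on $k$ that
$$\mathsf E\,g(D_\sigma(s))\le\mathsf E\,g(\beta^{\min(J_\sigma,k)}) \tag{13}$$
for all $s$, $\sigma$ and nondecreasing convex $g$. The case $k=0$ holds because $D\le1$.

Looking backward from $\sigma$, the time $\xi$ to the last ring at $s$ is exponential. If $\xi>\sigma$, then $D_\sigma(s)=1$. This corresponds to $J_\sigma=0$. Otherwise condition on $\sigma'=\sigma-\xi$. The clocks before $\sigma'$ are still independent Poisson processes, and
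$$D_\sigma(s)=\beta\max_aZ_a,\qquad Z_a=P_aD_{\sigma'}(s).$$
We may assume there are exactly $m$ actions by duplicating one if necessary.

Each event $\{Z_a\le z\}$ is preserved by adding rings. The Harris–FKG inequality states that such events of a Poisson process are positively correlated (Last and Penrose 2017, Theorem 20.4). Hence
$$\mathsf P\big(\max_aZ_a\le z\big)\ge\prod_a\mathsf P(Z_a\le z).$$
Making the $Z_a$ independent, with the same marginal laws, can therefore only increase $\mathsf E\,g(\beta\max_aZ_a)$.

By Jensen's inequality and the induction hypothesis, each $Z_a$ satisfies the bound (13) at time $\sigma'$. The function $z\mapsto g(\beta\max(z,y))$ is nondecreasing and convex for each $y$. So we may replace the independent $Z_a$, one at a time, by independent copies of $\beta^{\min(J_{\sigma'},k)}$ without decreasing the expectation.

Given that the first lifetime equals $\xi$, the variable $J_\sigma$ is one plus the minimum of $m$ independent copies of $J_{\sigma'}$. This proves (13) for $k+1$. Letting $k\to\infty$ gives (i).

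(ii) Take the $m$-ary tree with generations $0,\ldots,k$. Action $a$ moves to the $a$th child, the leaves are absorbing, and every reward is $-(1-\beta)$. Then $V^*\equiv-1$. Under uniform sampling every step is marked. The inequality $V-V^*\ge D$ is preserved for all learning rates, since $(1-\alpha_t)D+\alpha_tFD\ge FD$.

Look backward from $\sigma$ to the last ring at the root, then to the preceding ring at each child, and so on. The waiting times are independent exponentials and realize the first $k$ generations of the branching process. An individual of generation $j<k$ alive at $\sigma$ corresponds to a path that reaches an initial value after $j$ backups. Therefore
$$D_\sigma(\text{root})\ge\beta^{J_\sigma}1\{J_\sigma<k\}\ge\beta^{J_\sigma}-\beta^k.\qquad\square$$

We next compute the rate. Let $\tau=\tau_m>1$ solve $m\tau e^{1-\tau}=1$, and define
$$\lambda=\begin{cases}\ln(1/\beta)/\tau,&\beta\ge e^{1-\tau},\\ 1-m\beta,&\beta<e^{1-\tau}.\end{cases}$$
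Here $\tau_2=2.678\ldots$, $\tau_3=3.289\ldots$, and $\tau_m\sim\ln m$. The first case includes every $\beta\ge0.19$.

**Theorem 5** In the setting of this subsection:

(i) $\mathsf E\beta^{J_\sigma}=e^{-\lambda\sigma+o(\sigma)}$ as $\sigma\to\infty$.

(ii) If $\alpha_t\equiv1$ and $\varepsilon,\delta\in(0,1)$, then $\mathsf P(\|V_t-V^*\|>\varepsilon)\le\delta$ whenever
$$t\ge\frac1\pi\Big(\frac{\ln(1/\varepsilon)}\lambda+2\ln\frac n\delta\Big).$$

(iii) If $\beta\ge e^{1-\tau}$ and $\lambda'>\lambda$, there is a fixed finite MDP with $m$ actions such that, under uniform sampling with any learning rates in $[0,1]$,
$$\mathsf P\big(\|V_t-V^*\|\ge e^{-\lambda't/n}\big)\to1\qquad(t\to\infty).$$

*Proof.* Put $q=\max\{1,(\tau-1)/\ln(1/\beta)\}$. In both cases of the definition of $\lambda$,
$$\lambda q=1-m\beta^q\ge1-1/\tau\ge1/2. \tag{14}$$

(i) The expected number of individuals of generation $k$ alive at $\sigma$ is $m^ke^{-\sigma}\sigma^k/k!$. Hence $\mathsf E\beta^{qJ_\sigma}\le e^{-(1-m\beta^q)\sigma}$, and Jensen's inequality gives $\mathsf E\beta^{J_\sigma}\le e^{-\lambda\sigma}$.

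For the reverse bound, we use the cyclic-shift and second-moment method (cf. Devroye and Reed 1995). Fix $x\ge\tau$, so that $mxe^{1-x}\le1$. Along each of the $m^{k-1}$ lines of descent through generations $0,\ldots,k-1$, let $W_i$ be the sum of the first $i$ lifetimes. Let $X$ count the lines with
$$xk\le W_k\le xk+1,\qquad W_i\le(i/k)W_k\quad(i\le k).$$
Every sequence of lifetimes has a cyclic shift satisfying the second condition. The gamma density and Stirling's formula thus give, for some $c=c(m,x)>0$,
$$\mathsf EX\ge ck^{-3/2}(mxe^{1-x})^k.$$

A given line shares exactly its first $i$ lifetimes with at most $m^{k-i}$ lines. Such a line is counted only if its remaining lifetimes sum to at least $x(k-i)$. This event is independent of the given line, and by Chernoff's bound it has probability at most $(xe^{1-x})^{k-i}$. Hence $\mathsf EX^2\le k\,\mathsf EX$, and $\mathsf P(X\ge1)\ge\mathsf EX/k$.

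For $k=\lfloor\sigma/x\rfloor+1$, the event $X\ge1$ implies $J_\sigma<k$. Therefore
$$\mathsf E\beta^{J_\sigma}\ge ck^{-5/2}(\beta mxe^{1-x})^k.$$
Take $x=\tau$ if $\beta\ge e^{1-\tau}$, and $x=1/(m\beta)>\tau$ otherwise. In both cases the right side is $e^{-\lambda\sigma+o(\sigma)}$.

(ii) Index the process $D$ of the previous proof by steps. A marked visit to $s$ has probability $\pi$, independently of the past. Jensen's inequality gives
$$\mathsf ED_{t+1}(s)^q\le(1-\pi+\pi m\beta^q)\max_u\mathsf ED_t(u)^q.$$
It follows that $\mathsf P(\|V_t-V^*\|>\varepsilon)\le n\varepsilon^{-q}e^{-\pi\lambda qt}$. By (14), this is at most $\delta$.

(iii) Use the tree with generations $0,\ldots,k-1$ and rewards $-(1-\beta)$, but send each leaf back to the root. Again $V-V^*\ge D$. Let $M_k$ be the maximum of $W_k$ over all lines of descent. The last-birth theorem for branching processes gives $M_k/k\to\tau$ almost surely (Biggins 1976). By Fatou's lemma, we can fix $k$ with
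$$k\ln(1/\beta)/\mathsf EM_k<\lambda'.$$

Return to Poisson time, extend the clocks to negative times, and put $D\equiv1$ there. Tracing all paths backward from the root through the leaves takes a time $M$ distributed as $M_k$. The slowest path gives
$$D_\sigma(\text{root})\ge\beta^kD_{\sigma-M}(\text{root}).$$
Since $M$ is a stopping time for the reversed clocks, repeating the construction gives independent copies of $M_k$. By the law of large numbers, the number of repetitions needed to pass time zero is $(1+o(1))\sigma/\mathsf EM_k$ in probability.

For any fixed $\zeta>0$, at least $t$ steps occur by time $\sigma=(1+\zeta)t/n$ with probability tending to one. Since $D$ decreases in time, taking $\zeta$ small proves (iii). □

Synchronous VI has exponent $\ln(1/\beta)$ per $n$ updates. For $\beta\ge0.19$, Theorem 5 therefore identifies $\tau_m$ as the exact worst-case slowdown from a uniformly random order.

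The slowdown comes from old overestimates, which the maximum keeps selecting. If $V_0\le V^*$ and $\alpha_t\equiv1$, the iterates stay below $V^*$, and $V^*-TV\le\beta P_{a^*}(V^*-V)$ for an optimal action $a^*$. The proof of Theorem 4(i) then applies with one action and bounds the expected error by $e^{-(1-\beta)\sigma}$. The zero start of AAVI is an overestimate in any problem of pure costs.

## 5 CONCLUSIONS

Under uniform sampling and the conditions of Theorems 1–3, the best worst-case error of AAVI has order $LH((H\ln m+\ln t)/t)^{1/d}$. It is attained with constant learning rates and with balls much smaller than the original theory allows. The horizon multiplies the logarithm of the number of actions, while the logarithm of the number of stored states is only added. On finite state spaces, a branching process gives the exact worst case.

Two questions remain. The $H\ln m$ lower bound is proved for locally averaging interpolators, and we do not know whether kriging can improve on it when $t$ is much smaller than $m^H$. The lower bounds also assume uniform sampling, so a learning policy that concentrates on the states most used in backups may do better.
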